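# Identifying Structured, Nearly Orthonormal Bases from Few Random Sparse Samples

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask how many training signals ℓ₁-minimisation needs when the unknown basis belongs to a prescribed family. The family may be any set of well-conditioned bases. The true basis is nearly orthonormal, and the coefficients are Bernoulli–Gaussian with fixed density. Suppose that, once the atoms are consistently labelled, the changes of basis within the family and their transposes are stably embedded by $n$ known Gaussian probes. We show that $O(n)$ sparse signals with unknown coefficients then identify the basis as the global minimum of the ℓ₁-criterion, up to a doubly logarithmic additive term. Identification is exact under a curvature condition and holds to any prescribed precision without it. In particular, well-conditioned separable bases for square images need only a constant number of images, whatever their size. Translation invariant bases with $m$ generators in dimension $K$ need $O(m+\log K)$ signals. No efficient algorithm is claimed.

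**Keywords:** basis identification, ℓ₁-minimisation, structured dictionaries, global minimum, chaining

## I. INTRODUCTION

Large signals are informative. One image has tens of thousands of coefficients, and each coefficient that vanishes says something about the basis. Yet the guarantees for dictionary learning ask for more training signals as the signals grow. Gribonval and Schnass [1], [2] proved that about $K\log K$ random sparse signals make an incoherent basis of $\mathbb R^K$ a local minimum of the ℓ₁-criterion. They observed that this is close to the absolute minimum, and also that it amounts to some 727000 images of size $256\times256$. To do substantially better one has to restrict the admissible bases, for instance to separable ones [3] or to filter banks. Does ℓ₁-minimisation then remain close to the absolute minimum, which may now be a handful of signals?

For unrestricted bases the local theory was sharpened by Wu and Yu [4] and by Wang, Wu and Yu [5], and Hu and Huang [6] obtained global identifiability for a volume-based variant. For separable dictionaries, Shakeri, Sarwate and Bajwa [7] find a local minimum near the truth from a number of signals polynomial in the side lengths. The generalisation bounds of [8] cover many structures, with a number of signals of the order of the number of parameters. Both works allow overcomplete dictionaries. For convolutions there are algebraic uniqueness results [9], and efficient algorithms using polynomially many signals [10].

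Here we compare blind learning with the easier task of calibration, in which the coefficients of the training signals are known. For well-conditioned families and a nearly orthonormal true basis, we prove that stable calibration from $n$ signals implies global ℓ₁-identification from essentially $O(n)$ signals. The family needs no group or algebraic structure. For separable bases of $K_1\times K_2$ images, $K_1\ge K_2$, this gives the optimal order $K_1/K_2$. To our knowledge this is the first guarantee for ℓ₁-learning of separable bases that does not grow with the size of a square image. The main difficulty is to exploit the randomness within one signal, although a wrong basis mixes its coordinates.

Section II describes the criterion and Section III collects the deterministic facts. Section IV states and proves the main theorem and applies it to two families. The last section discusses what remains open.

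## II. STRUCTURED BASIS LEARNING VIA ℓ₁-MINIMISATION

A *basis* is an invertible $K\times K$ matrix with unit-norm columns. We observe $N$ signals, the columns of $Y=\Phi X$, and know a family $\mathcal D$ of bases containing $\Phi$. The criterion is

$$\min_{\Psi\in\mathcal D}\ \mathcal C_1(\Psi,Y),\qquad \mathcal C_1(\Psi,Y):=\|\Psi^{-1}Y\|_1, \tag{1}$$

where $\|\cdot\|_1$ sums the absolute values of all entries. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\dots$, and $\tau_r(A)^2:=\sum_{i>r}s_i(A)^2$. Coherence is measured by $\mu:=\|M\|$, where $M:=\Phi^T\Phi-I$.

A *relabelling* of $\Psi$ is a matrix $\Psi P$ with $P$ a signed permutation. It has the same cost as $\Psi$. We fix $L\ge1$ and assume, for all $\Psi\in\mathcal D$:

- **(A1)** $\|\Psi\|\le L$ and $\|\Psi^{-1}\|\le L$.
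- **(A2)** $\|\Psi-\Phi\|_F\le L\min_P\|\Psi P-\Phi\|_F$.

The first assumption is automatic for orthonormal bases. The second is a convention for the analysis, since any family satisfies it after its members have been relabelled.

Two families will serve as examples.

- *Separable bases* are the products $\Psi_1\otimes\Psi_2$ of bases of sizes $K_1\ge K_2$, each factor satisfying (A1).
- *Translation invariant bases with $m$ generators* are indexed by $\mathbb G\times\{1,\dots,m\}$, with $\mathbb G$ a finite abelian group. They satisfy (A1) and commute with the translations of $\mathbb G$. This covers periodic convolutions and critically sampled filter banks in any number of dimensions.

Throughout, $c$ and $C$ are positive constants that depend only on $L$ and on the density $p$ introduced below. They may change from line to line.

## III. GLOBAL COMPARISON OF TWO BASES

To each $\Psi\in\mathcal D$ we associate $U:=\Psi^{-1}\Phi=I+A$, with rows $u_k$. Let $\mathcal A$ be the set of all these $A$. It contains $0$. Since $A=\Psi^{-1}(\Phi-\Psi)$, the three matrix norms of $A$ and of $\Psi-\Phi$ agree up to a factor $L$.

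With $S:=\operatorname{sign}(X)$ we have

$$\mathcal C_1(\Psi,Y)-\mathcal C_1(\Phi,Y)=\langle S,AX\rangle+\beta(A),\qquad \beta(A):=\sum_{k,i}\big(|(UX)_{ki}|-S_{ki}(UX)_{ki}\big). \tag{2}$$

Every summand of $\beta$ is nonnegative. On the set $\bar\Lambda$ of zero entries of $X$ it equals $|(AX)_{ki}|$.

For a vector $u$, let $d(u):=(\|u\|_2^2-\|u\|_\infty^2)^{1/2}$ be its distance to the coordinate axes. Let $d_\pm(u)\ge d(u)$ be its distance to the set $\{\pm e_1,\dots,\pm e_K\}$.

**Lemma 3.1:** Let $\|U\|,\|U^{-1}\|\le L^2$, and call a row *good* if $d(u_k)<1/(2L^2)$. The largest entries in modulus of the good rows lie in distinct columns. Any signed permutation $P$ with the positions and signs of these entries satisfies $\|U-P\|_F^2\le C\sum_kd_\pm(u_k)^2$.

*Proof:* Since $\|u_k\|_2\ge L^{-2}$, a good row has a unique largest entry. If two good rows had it in the same column, a combination of them with a unit coefficient vector would cancel that entry. It would have norm less than $L^{-2}$, which is impossible. A good row of $U-P$ has norm $d_\pm(u_k)$. Any other row has norm at most $L^2+1$, while $d_\pm(u_k)\ge1/(2L^2)$. ∎

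**Lemma 3.2:** Under (A1) and (A2), every $A\in\mathcal A$ satisfies

$$\|\operatorname{diag}A\|_*\le C\mu\|A\|_*+C\|A\|_F^2, \tag{3}$$

$$\sum_k(\|u_k\|_2-1)\ge\sum_k\big|\|u_k\|_2-1\big|-C\mu\|A\|_*, \tag{4}$$

$$\|A\|_F^2\le C\sum_k\Big(\big|\|u_k\|_2-1\big|+d(u_k)^2\Big). \tag{5}$$

*Proof:* Write $V=U^{-1}=I+E$, so that $E=-VA$. The columns of $V$ satisfy $\|\Phi v_k\|_2=1$, that is, $\|v_k\|_2^2=1-b_k$ with $b_k:=v_k^TMv_k$. As $M$ has zero diagonal,

$$\sum_k|b_k|\le\|V^TMV-M\|_*\le C\mu\|A\|_*.$$

The identities $2E_{kk}=-b_k-\|Ee_k\|_2^2$ and $A=-E-EA$ now give (3). From $\langle u_k,v_k\rangle=1$ we get $\|u_k\|_2\ge(1-b_k)^{-1/2}\ge1+b_k/2$, which gives (4). Finally, (A2) implies $\|A\|_F\le L^3\min_P\|U-P\|_F$. So (5) follows from Lemma 3.1 and $d_\pm(u)^2\le3d(u)^2+2(\|u\|_2-1)^2$. ∎

## IV. PROBABILISTIC ANALYSIS

### A. The Model

We use the coefficient model of [1]. Fix $p\in(0,1)$ and let $X_{ki}=\varepsilon_{ki}g_{ki}$, where the $\varepsilon_{ki}$ are Bernoulli($p$), the $g_{ki}$ are standard Gaussian, and all are independent. A generic column of $X$ is called $x$, and $\alpha:=\mathbb E|x_1|=p\sqrt{2/\pi}$.

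For comparison, imagine $n$ probe signals $\Phi Z$ with known coefficients $Z$. On these, the candidate $\Psi$ makes the error $\Psi^{-1}\Phi Z-Z=AZ$. Calibration is possible when $A\mapsto AZ$ is injective on $\mathcal A$. We need a stable version of this.

**Definition:** Let $n\ge1$ and $1\le R\le K$ be integers. A set $\mathcal B$ of $K\times K$ matrices is *$(n,R)$-calibrated* if $\|B\|_F^2\ge R\|B\|^2$ on $\mathcal B$ and, for a $K\times n$ standard Gaussian matrix $Z$, with probability at least $3/4$ all $B\in\mathcal B$ satisfy

$$L^{-1}\sqrt n\,\|B\|_F\le\|BZ\|_F\le L\sqrt n\,\|B\|_F,\qquad\|B^TZ\|_F\le L\sqrt n\,\|B\|_F. \tag{6}$$

The choice $R=1$ imposes nothing, and larger $R$ only improves probabilities. Our remaining assumptions are the following.

- **(A3)** The set of differences $\mathcal A-\mathcal A$ is $(n,R)$-calibrated.
- **(A4)** There are an $(n,R)$-calibrated linear space $\mathcal L$ and $\kappa\ge1$ such that every $A\in\mathcal A$ is within Frobenius distance $\kappa\|A\|_F^2$ of $\mathcal L$.

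The curvature condition (A4) is needed only for exact identification.

### B. Geometric Intuition

Suppose $A$ has $r$ singular values of size $\sigma$ and a negligible diagonal. We expect $\beta(A)$ to be at least of order $N\sigma r$, while the linear term in (2) fluctuates by $\sigma\sqrt{Nr}$. So one such competitor wins with probability about $e^{-cNr}$, and we can afford $e^{Cnr}$ of them.

An arbitrary matrix of rank $r$ has about $Kr$ parameters. Calibration reduces this number. The lower bound in (6) lets us count the matrices $AZ$ instead of the matrices $A$. The upper bound for the transposes prevents their column spaces from pointing in too many directions. Together they leave only $O(nr)$ effective parameters. Adding up over all ranks leads to the nuclear norm.

### C. Main Theorem

**Theorem 4.1:** For every $p\in(0,1)$ and $L\ge1$ there are $c,C>0$ with the following property. Assume (A1)–(A3), $\mu\le c$ and $N\ge Cn$.

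a) For each $\eta\in(0,1)$, with probability at least $1-C\log(2K/\eta)e^{-cNR}$, every $\Psi\in\mathcal D$ with $\|\Psi-\Phi\|_F\ge\eta$ satisfies

$$\mathcal C_1(\Psi,Y)\ge\mathcal C_1(\Phi,Y)+cN\|\Psi-\Phi\|_*. \tag{7}$$

b) If (A4) also holds, then with probability at least $1-C\log(2\kappa K)e^{-cNR}$, inequality (7) holds for every $\Psi\in\mathcal D$. In particular, $\Phi$ is the unique global minimiser of (1).

**Corollary 4.2:** Let $\mathcal D$ be one of the two families of Section II and let $\mu\le c$. Every global minimiser of (1) is a relabelling of $\Phi$

- for separable bases, with probability at least $1-Ce^{-cNK_2}$, if $N\ge CK_1/K_2$;
- for translation invariant bases, with probability at least $1-Ce^{-cN}$, if $N\ge C(m+\log K)$.

Conversely, let $\Phi$ be orthonormal. If $NK_2\le K_1-2$ in the first case, or $N\le m-2$ in the second, then infinitely many $\Psi\in\mathcal D$ satisfy $\Psi X=Y$. So $\Phi$ is not determined even when $X$ is known.

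Inequality (7) also gives stability. Perturbing the signals by arbitrary vectors $w_i$ changes every cost by at most $L\sqrt K\sum_i\|w_i\|_2$. On the event in b), any minimiser for the perturbed data therefore obeys

$$\frac1K\|\Psi-\Phi\|_*\le\frac CN\sum_i\frac{\|w_i\|_2}{\sqrt K}.$$

### D. Outline of the Proof: Near and Distant Bases

We divide $\mathcal A\setminus\{0\}$ into shells $\mathcal A_a:=\{A\in\mathcal A: a/2<\|A\|_F\le a\}$, and write

$$\Delta(B):=\langle S,BX\rangle-\alpha N\operatorname{tr}B$$

for the centred linear term. The theorem follows from two estimates, whose constants do not depend on $a$, $\zeta$ or $\gamma$.

**Proposition 4.3:** Let $\mathcal A\ni0$ be any set of matrices satisfying (A3). Let $a>0$, $\zeta\in(0,1)$ and $N\ge C\zeta^{-2}n$. Except with probability $Ce^{-c\zeta^2NR}$, every $A\in\mathcal A_a$ satisfies

$$|\Delta(A)|\le C\zeta N\|A\|_*, \tag{8}$$

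$$\|(AX)_{\bar\Lambda}\|_1\ge cN\|A-\operatorname{diag}A\|_*-C\zeta N\|A\|_*. \tag{9}$$

**Proposition 4.4:** Assume (A1)–(A3). Let $a>0$, $0<\zeta<\gamma\le1$ and $N\ge C\zeta^{-6}n$. Except with probability $Ce^{-c\zeta^6NR}$, every $A\in\mathcal A_a$ with $\|A\|_F^2\ge\gamma\|A\|_*$ satisfies

$$\alpha N\operatorname{tr}A+\beta(A)\ge N\big(c-C(\zeta+\mu)/\gamma\big)\|A\|_F^2. \tag{10}$$

*Proof of Theorem 4.1:* If $\|A\|_F^2<\gamma\|A\|_*$, then (2), (3), (8) and (9) show that the excess cost is at least

$$N\big(c-C(\zeta+\mu+\gamma)\big)\|A\|_*.$$

Otherwise (2), (8) and (10) show that it is at least $N\big(c-C(\zeta+\mu)/\gamma\big)\|A\|_F^2$. Choose $\gamma$ small, and then $\zeta$ and the bound on $\mu$ much smaller than $\gamma$. In both cases we obtain (7). Since $\|A\|_F\le C\sqrt K$, the bases in a) lie in $C\log(2K/\eta)$ shells. A union bound proves a).

For b), use this argument for all $A$ with $\|A\|_F>\zeta/(\kappa K)$. Apply Proposition 4.3 also to one shell of $\mathcal L$. By homogeneity, (8) and (9) then hold on all of $\mathcal L$. Each remaining $A$ equals $A'+E$ with $A'\in\mathcal L$ and $\|E\|_F\le\zeta\|A\|_F/K$. Except with probability $e^{-cKN}$ we have $\|X\|_F\le2\sqrt{KN}$. In that case

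$$\|EX\|_1\le2\zeta N\|A\|_F,\qquad\|E\|_*\le\zeta\|A\|_F.$$

Hence (8) and (9) pass from $A'$ to $A$ with a larger $C$. These $A$, if nonzero, satisfy $\|A\|_F^2<\gamma\|A\|_*$, so the first case applies. ∎

### E. The Individual Estimates

We use the following standard results, for which see [11].

- A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2}$.
- A convex $1$-Lipschitz function of independent variables in $[-1,1]$ deviates from its mean by $t$ with probability at most $Ce^{-ct^2}$ (Talagrand).
- A function of independent variables with bounded differences $c_l$ falls $t$ below its mean with probability at most $\exp(-2t^2/\sum c_l^2)$.
- A $\rho$-separated Euclidean set $\mathcal T$ satisfies $\mathbb E\max_{v\in\mathcal T}\langle g,v\rangle\ge c\rho\sqrt{\log|\mathcal T|}$ for standard Gaussian $g$ (Sudakov).

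The second bound applies to functions of $S$. It also applies to convex $1$-Lipschitz functions $f(X)$: use Gaussian concentration given $\varepsilon$, and note that $\mathbb E_gf(\varepsilon\circ g)$ is convex and $1$-Lipschitz in $\varepsilon$.

**Lemma 4.5:** Under (A3) and for $N\ge n$, except with probability $Ce^{-cNR}$,

$$\|BX\|_F+\|B^TS\|_F\le C\sqrt N\|B\|_F\qquad\text{for all }B\in\mathcal A-\mathcal A. \tag{11}$$

*Proof:* Let $\nu(W)$ be the supremum of $\max(\|BW\|_F,\|B^TW\|_F)/\|B\|_F$ over the nonzero differences $B$. It is convex and $R^{-1/2}$-Lipschitz. By (6) and the variance bound, $\mathbb E\nu(Z)^2\le Cn$. Since $\nu^2$ is subadditive over blocks of columns, the $K\times N$ matrix $g$ has $\mathbb E\nu(g)^2\le CN$. Now $\mathbb E[g\mid X]=X$ and $\mathbb E[g\mid S]=\sqrt{2/\pi}\,S$. Jensen's inequality bounds $\mathbb E\nu(X)$ and $\mathbb E\nu(S)$ by $C\sqrt N$, and convex concentration finishes the proof. ∎

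To *split $B$ at $\sigma$* means to write $B=B^\sharp+B^\flat$, where $B^\sharp$ is the part of the singular value decomposition with singular values above $\sigma$. If $\Pi$ projects onto its range, then $B^\sharp=\Pi B$ and $\sigma^2\Pi\preceq BB^T$. Consequently

$$|\langle W,B^\sharp W'\rangle|\le\sigma^{-1}\|B^TW\|_F\|BW'\|_F,\qquad\|B^\sharp\|_*\le\sigma^{-1}\|B\|_F^2. \tag{12}$$

The next lemma is the count announced in Subsection B. Put $\delta:=1/(20L)$.

**Lemma 4.6:** Assume (A3) and let $r\ge1$. Let $\mathcal T\subset\mathcal A$ be $\rho$-separated and of diameter at most $4\rho$ in Frobenius norm. If $\tau_r(A)\le\delta\rho$ for all $A\in\mathcal T$, then $|\mathcal T|\le e^{Cnr}$.

*Proof:* Fix $A'\in\mathcal T$. For each $A\in\mathcal T$ split $B_A:=A-A'$ at $\sigma=\delta\rho/\sqrt r$. Since $\tau_{2r}(B_A)\le2\delta\rho$,

$$\|B_A^\flat\|_F^2\le2r\sigma^2+4\delta^2\rho^2=6\delta^2\rho^2.$$

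By Markov's inequality, each bound $\|B_A^\flat Z\|_F\le5\delta\rho\sqrt n$ fails with probability at most $1/4$. So with probability at least $1/2$ it holds for at least half of $\mathcal T$. Fix a $Z$ for which this and (6) both occur. On that half of $\mathcal T$ the matrices $B_A^\sharp Z$ are separated by

$$(L^{-1}-10\delta)\rho\sqrt n=\rho\sqrt n/(2L).$$

For a standard Gaussian $K\times n$ matrix $W$, (12) gives

$$\mathbb E\max_A\langle W,B_A^\sharp Z\rangle\le\sigma^{-1}\cdot4\rho\,\mathbb E\nu(W)\cdot4L\rho\sqrt n\le Cn\rho\sqrt r.$$

Sudakov's inequality now yields $\log(|\mathcal T|/2)\le Cnr$. ∎

We turn this into a chain of approximations, in the manner of generic chaining [12]. The resolutions follow the singular values of $A$, which avoids logarithmic losses. Put $r_j:=2^jR$.

**Lemma 4.7:** Under (A3), a shell $\mathcal A_a$ has nested partitions, indexed by $j\ge0$, such that the $j$-th has at most $e^{Cnr_j}$ cells. The $j$-th cell of $A$ has a centre $A^{(j)}$ and a radius $\rho_j$, with $A^{(0)}=0$, $A^{(j)}\in\mathcal A_a$ for $j\ge1$, and

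$$\|A-A^{(j)}\|_F\le\rho_j,\quad\rho_0=a/\delta,\quad\rho_{j+1}\in\{\rho_j,\rho_j/2\},\quad\sum_{j\ge0}\rho_j\sqrt{r_j}\le C\|A\|_*. \tag{13}$$

*Proof:* For $j\ge1$ set $\rho_j=\rho_{j-1}/2$ if $\tau_{r_j}(A)\le\delta\rho_{j-1}/2$, and $\rho_j=\rho_{j-1}$ otherwise. By induction $\tau_{r_j}(A)\le\delta\rho_j$.

Divide each cell of level $j-1$ according to the two possible values of $\rho_j$. Each part has diameter at most $4\rho_j$. Choose a maximal $\rho_j$-separated subset of it, and assign every point to a nearest element of this subset. By Lemma 4.6 the number of cells is at most $\prod_{l\le j}2e^{Cnr_l}$, which has the required form.

For the sum, note that $\rho_j\le\rho_{j-1}/2+\tau_{r_j}(A)/\delta$. Hence

$$\sum_j\rho_j\sqrt{r_j}\le Ca\sqrt R+C\sum_{j\ge1}\sqrt{r_j}\,\tau_{r_j}(A).$$

The first term is at most $C\|A\|_*$, because $\|A\|_*\ge\|A\|_F^2/\|A\|\ge\sqrt R\|A\|_F$. For the second, $\tau_{r_j}(A)\le\sum_{l\ge j}\sqrt{r_l}\,s_{r_l}(A)$. Exchanging the sums bounds it by $C\sum_{l\ge1}r_ls_{r_l}(A)\le C\|A\|_*$. ∎

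Next come three estimates for a fixed matrix. The first is a form of the Hanson–Wright inequality, proved as in [13].

**Lemma 4.8:** For fixed $B$ and $t>0$,

$$\mathbb P(|\Delta(B)|>t)\le4\exp\Big(-c\min\Big\{\frac{t^2}{N\|B\|_F^2},\frac t{\|B\|}\Big\}\Big).$$

*Proof:* The diagonal contribution $\sum_{k,i}B_{kk}(|X_{ki}|-\alpha)$ is a sum of independent centred subgaussian variables. The off-diagonal contribution of one column is the average of $4\sum_{k\in J,\,l\notin J}B_{kl}\operatorname{sign}(x_k)x_l$ over all index sets $J$. For fixed $J$ the two groups of variables are independent, and each variable has moment generating function at most $e^{\theta^2/2}$. Jensen's inequality and comparison with Gaussians therefore bound the moment generating function of this contribution by

$$\prod_l\big(1-16\theta^2s_l(B)^2\big)^{-1/2}\le e^{16\theta^2\|B\|_F^2}\qquad\text{for }|\theta|\le1/(6\|B\|).$$

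Multiply over the columns and apply Chernoff's bound. ∎

For a vector or matrix $v$, let $D_\sigma(v):=\big(\sum_k\min(|v_k|,\sigma)^2\big)^{1/2}$. This function is $1$-Lipschitz.

**Lemma 4.9:** Let $\xi$ be a Gaussian vector with any mean and with covariance $\Sigma$, where all $\Sigma_{kk}\le\sigma^2$. Except with probability $e^{-t^2/2}$,

$$D_\sigma(\xi)\ge\sqrt{\operatorname{tr}\Sigma/8}-(1+t)\|\Sigma\|^{1/2}.$$

*Proof:* We have $|\xi_k|\ge\sqrt{\Sigma_{kk}}/2$ with probability at least $1/2$. Thus $\mathbb ED_\sigma(\xi)^2\ge\operatorname{tr}\Sigma/8$. Apply the Gaussian variance and tail bounds. ∎

For the support pattern $\varepsilon$ of one column, let $A_\varepsilon$ be the submatrix of $A$ with rows $\{k:\varepsilon_k=0\}$ and columns $\{k:\varepsilon_k=1\}$. Define

$$H_\sigma(A)^2:=\mathbb E\sum_l\frac{\sigma^2s_l(A_\varepsilon)^2}{\sigma^2+s_l(A_\varepsilon)^2}.$$

The vector of singular values is $1$-Lipschitz in Frobenius norm, and $s\mapsto\sigma s/\sqrt{\sigma^2+s^2}$ is $1$-Lipschitz. Hence $H_\sigma$ is $1$-Lipschitz as well.

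**Lemma 4.10:** For fixed $A$, $\sigma>0$ and $t\ge1$, except with probability $2e^{-ct^2}$,

$$D_\sigma\big((AX)_{\bar\Lambda}\big)\ge\tfrac14\sqrt N\,H_\sigma(A)-2\sigma t.$$

*Proof:* By scaling take $\sigma=1$. We may assume $NH_1(A)^2\ge t^2$, since otherwise the right side is negative.

For a matrix $T$ put $W=(I+TT^T)^{-1}$ and $f(T)=\operatorname{tr}(I-W)$. By the Schur complement formula, deleting row $k$ of $T$ decreases $f$ by

$$1-(W^2)_{kk}/W_{kk}\in[0,\,1-W_{kk}].$$

These decrements sum to at most $f(T)$. The same holds for columns, because $f(T)=f(T^T)$.

Let $Q$ be the sum of $f(A_\varepsilon)$ over the $N$ support patterns, so that $\mathbb EQ=NH_1(A)^2$. Deleting the index $k$ from the $i$-th pattern gives a variable $Q_{ki}$ that does not depend on $\varepsilon_{ki}$. We have shown that

$$0\le Q-Q_{ki}\le1,\qquad\sum_{k,i}(Q-Q_{ki})\le2Q.$$

Under these conditions the inequality of McDiarmid and Reed [14] states that $\mathbb P(Q\le\mathbb EQ-u)\le\exp\big(-u^2/(4\mathbb EQ+2u/3)\big)$. So $Q\ge\mathbb EQ/2$ except with probability $e^{-ct^2}$.

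Given the supports, $(AX)_{\bar\Lambda}$ is Gaussian. Its covariance $\Sigma$ is block diagonal with blocks $A_\varepsilon A_\varepsilon^T$. The matrix $\Sigma'=\Sigma(I+\Sigma)^{-1}$ satisfies $\Sigma'\preceq\Sigma$, $\|\Sigma'\|\le1$ and $\operatorname{tr}\Sigma'=Q$. Represent the vector as a sum of independent Gaussians with covariances $\Sigma'$ and $\Sigma-\Sigma'$. Condition on the second and apply Lemma 4.9. ∎

*Proof of Proposition 4.3:* We work on the event (11) and use the partitions of Lemma 4.7. Put $\sigma_j:=\rho_j/(\zeta\sqrt{r_j})$. By (13),

$$\sum_j\rho_j^2/\sigma_j\le C\zeta\|A\|_*. \tag{14}$$

We will impose two conditions for each cell of level $j$, each failing with probability at most $Ce^{-c\zeta^2Nr_j}$. As $N\ge C\zeta^{-2}n$, the union over all cells and levels has probability at most $Ce^{-c\zeta^2NR}$.

For (8), take $j\ge1$ and split $B=A^{(j)}-A^{(j-1)}$ at $\sigma_j$. Here $\|B\|_F\le3\rho_j$. By (11) and (12),

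$$|\Delta(B^\sharp)|\le CN\rho_j^2/\sigma_j.$$

The matrix $B^\flat$ is determined by the cell. Our first condition is $|\Delta(B^\flat)|\le N\rho_j^2/\sigma_j$, and Lemma 4.8 gives the stated failure probability. Since $A^{(j)}\to A$, summing over $j$ and using (14) proves (8).

For (9), our second condition is the conclusion of Lemma 4.10 for $A^{(j)}$, $\sigma_j$ and $t=\zeta\sqrt{Nr_j}$. Then $\sigma_jt=\sqrt N\rho_j$. The Lipschitz bounds and (11) let us replace $A^{(j)}$ by $A$, which gives

$$D_{\sigma_j}\big((AX)_{\bar\Lambda}\big)\ge\sqrt N\big(H_{\sigma_j}(A)/4-C\rho_j\big),$$

and hence

$$D_{\sigma_j}\big((AX)_{\bar\Lambda}\big)^2\ge N\big(H_{\sigma_j}(A)^2/32-C\rho_j^2\big). \tag{15}$$

The ratios $\sigma_j/\sigma_{j+1}$ lie in $[\sqrt2,3]$. Therefore

$$\sum_j\frac{\min(|v|,\sigma_j)^2}{\sigma_j}\le7|v|\quad(v\in\mathbb R),\qquad\sum_j\frac{\sigma_js^2}{\sigma_j^2+s^2}\ge\frac s6\quad(0\le s\le\sigma_0).$$

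Also $\|A_\varepsilon\|\le a/\sqrt R\le\sigma_0$. Dividing (15) by $\sigma_j$ and summing gives

$$\|(AX)_{\bar\Lambda}\|_1\ge cN\,\mathbb E\|A_\varepsilon\|_*-C\zeta N\|A\|_*.$$

When padded with zeros, $A_\varepsilon$ has expectation $p(1-p)(A-\operatorname{diag}A)$. Jensen's inequality yields (9). ∎

*Proof of Proposition 4.4:* We again work on the event (11). If the shell contains an $A$ of the given kind, then $a\ge\gamma\sqrt R$. Let $j$ be the first index with $r_j\ge a^2/\zeta^2$. Then $j\ge1$ and $r_j\le2a^2/\zeta^2$. So there are at most $e^{Cna^2/\zeta^2}$ centres $\hat A=A^{(j)}$. By (13), each $A$ under consideration satisfies

$$\|A-\hat A\|_F\le C\zeta a/\gamma. \tag{16}$$

Put $h=p(1-p)/16$. Let $J$ index the rows of $\hat A$ whose norm exceeds $h$, so that $|J|\le Ca^2$. A subscript $J$ or $J^c$ on a matrix means that all other rows are set to zero. Let $\omega_k$ be the norm of the off-diagonal part of $u_k$, and define

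$$G_1(A)=\|U_JX\|_1-\langle S,U_JX\rangle,\qquad \Gamma_1(A)=\sum_{k\in J}\big(\mathbb E|\langle u_k,x\rangle|-\alpha U_{kk}\big),$$

$$G_2(A)=D_h\big((A_{J^c}X)_{\bar\Lambda}\big),\qquad \Gamma_2(A)=\Big(\sum_{k\notin J}\omega_k^2\Big)^{1/2}.$$

From (2) we have $\beta(A)\ge G_1(A)+G_2(A)^2/h$.

*The centres.* The first term of $G_1(\hat A)$ is convex and $Ca\sqrt N$-Lipschitz in $X$. Lemma 4.8 applies to the second. Thus

$$G_1(\hat A)\ge N\big(\Gamma_1(\hat A)-\zeta a^2\big)$$

except with probability $Ce^{-c\zeta^2Na^2}$.

Given the supports, $(\hat A_{J^c}X)_{\bar\Lambda}$ is Gaussian with variances at most $h^2$. Its covariance has norm at most $C$ and trace

$$T=\sum_i\sum_{k\notin J}\sum_{l\ne k}(1-\varepsilon_{ki})\varepsilon_{li}\hat A_{kl}^2,\qquad\mathbb ET=16hN\,\Gamma_2(\hat A)^2.$$

Changing $\varepsilon_{li}$ changes $T$ by at most the sum of the squared norms of row $l$ and column $l$ of $\hat A$. The squares of these bounds add up to at most $CNa^2$. So $T\ge\mathbb ET-\zeta^2Na^2$ except with probability $e^{-c\zeta^4Na^2}$. Lemma 4.9, with $t$ of order $\zeta a\sqrt N$, then gives

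$$G_2(\hat A)\ge\sqrt N\big(\sqrt{2h}\,\Gamma_2(\hat A)-2\zeta a\big).$$

Because $N\ge C\zeta^{-6}n$, both bounds hold for all centres except with probability $Ce^{-c\zeta^4Na^2}\le Ce^{-c\zeta^6NR}$.

*From the centre to $A$.* Keep $J$ fixed and write $\rho=\|A-\hat A\|_F$. By (11) and Cauchy–Schwarz, replacing $\hat A$ by $A$ changes $G_1/N$ and $\Gamma_1$ by at most $Ca\rho$. It changes $G_2/\sqrt N$ and $\Gamma_2$ by at most $C\rho$. Using (16) and $\Gamma_2(A)\le a$, we obtain

$$\alpha\operatorname{tr}A+\frac{\beta(A)}N\ge\sum_{k\in J}\big(\mathbb E|\langle u_k,x\rangle|-\alpha\big)+\sum_{k\notin J}\big(\alpha(U_{kk}-1)+2\omega_k^2\big)-\frac{C\zeta a^2}\gamma. \tag{17}$$

*The rows.* For a unit vector $u$ put $v=\sum_l\varepsilon_lu(l)^2\in[0,1]$. Then $\mathbb E|\langle u,x\rangle|=\sqrt{2/\pi}\,\mathbb E\sqrt v$. Moreover,

$$\sqrt v\ge v+\tfrac12v(1-v),\qquad\mathbb E\,v(1-v)=p(1-p)(1-\|u\|_4^4)\ge p(1-p)d(u)^2.$$

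By homogeneity, each term of (17) with $k\in J$ is at least

$$\alpha(\|u_k\|_2-1)+c\,d(u_k)^2.$$

The same holds for $k\notin J$ when $U_{kk}\ge1/2$, since then $\|u_k\|_2-U_{kk}\le\omega_k^2$, and always $d(u_k)\le\omega_k$.

Each remaining row has $|A_{kk}-\hat A_{kk}|\ge1/4$. There are at most $16\rho^2\le32a\rho$ such rows, and each misses the bound by at most $C$. Their contribution is absorbed by the last term of (17). Now (4), (5) and $\|A\|_*\le\|A\|_F^2/\gamma$ give (10). ∎

### F. Calibrating the Two Families

We now prove Corollary 4.2. For each family we show that every member has a relabelling within the family that satisfies (A2), with $L$ replaced by a larger constant. By (A1) it suffices to find a signed permutation $P$ of the right structure with

$$\|U-P\|_F^2\le C\sum_kd_\pm(u_k)^2, \tag{18}$$

because this sum is at most $\min_{P'}\|U-P'\|_F^2$. We then verify (A3) and (A4) and apply Theorem 4.1 b) to the relabelled members.

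*Translation invariant bases.* Here $U$ commutes with the translations, and so does the partial matching in Lemma 3.1. The unmatched rows and columns form equally many free orbits. The matching can therefore be completed to a translation invariant $P$, which gives (18).

Let $\mathcal L$ be the space of all translation invariant matrices. It contains $\mathcal A$ and is closed under transposition. The Fourier transform on $\mathbb G$ makes its elements block diagonal with $m\times m$ blocks. It turns $Z$ into $|\mathbb G|$ blocks of size $m\times n$, each a standard real or complex Gaussian matrix. For $n\ge Cm$, the singular values of one such block lie in $[\sqrt n/2,2\sqrt n]$ except with probability $2e^{-cn}$ [15]. A union bound proves (6) for $n=\lceil C(m+\log K)\rceil$. Take $R=\kappa=1$.

*Separable bases.* Here $U=U_1\otimes U_2$. Choose $P_1,P_2$ for the factors by Lemma 3.1. Consider a row $u\otimes v$ of $U$. If $u$ and $v$ are good, the corresponding row of $P_1\otimes P_2$ is at distance $d_\pm(u\otimes v)$ from it. Otherwise

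$$d(u\otimes v)\ge\max\big(d(u)\|v\|_2,\ d(v)\|u\|_2\big)\ge c.$$

This gives (18) for $P=P_1\otimes P_2$.

Let $\mathcal L=\{B_1\otimes I+I\otimes B_2\}$. The identity

$$U_1\otimes U_2-V_1\otimes V_2=(V_1\otimes U_2)\big(V_1^{-1}U_1\otimes I-I\otimes U_2^{-1}V_2\big)$$

writes every element of $\mathcal A-\mathcal A$ as a well-conditioned matrix times an element of $\mathcal L$. The same holds for the transposes. So (A3) follows once $\mathcal L$ is calibrated, with a change of constants.

For (A4), let $t_i$ be the first entry of $U_i$. The matrices $E_1=t_2U_1-I$ and $E_2=t_1U_2-I$ are submatrices of $A$, and

$$(I+E_1)\otimes(I+E_2)=(1+A_{11})U.$$

If $\|A\|_F\le1/2$, then $A$ is within $2\|E_1\otimes E_2\|_F\le2\|A\|_F^2$ of $\mathcal L$. Otherwise $0\in\mathcal L$ is that close. Thus $\kappa=2$.

To calibrate $\mathcal L$, normalise $B=B_1\otimes I+I\otimes B_2$ by $\operatorname{tr}B_2=0$. Then

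$$\|B\|_F^2=K_2\|B_1\|_F^2+K_1\|B_2\|_F^2\ge\tfrac12K_2\|B\|^2,$$

so we may take $R=\max(1,\lfloor cK_2\rfloor)$. View the probes as $K_1\times K_2$ Gaussian matrices $Z_i$. Then

$$\|BZ\|_F^2=\sum_i\|B_1Z_i\|_F^2+\sum_i\|Z_iB_2^T\|_F^2+2\sum_i\langle B_1,Z_iB_2^TZ_i^T\rangle.$$

Let $n=\lceil CK_1/K_2\rceil$. By the singular value bounds of [15], with probability at least $7/8$ the first two sums together lie in $[\tfrac34,\tfrac54]\cdot n\|B\|_F^2$ for all $B$. Since $\operatorname{tr}B_2=0$, the third sum is at most $\|\Theta\|\,\|B_1\|_F\|B_2\|_F$ in modulus, where

$$\Theta=\sum_i\big(Z_i\otimes Z_i-\mathbb E\,Z_i\otimes Z_i\big).$$

The bound $\mathbb E\|\Theta\|\le C\sqrt n\,K_1$ is of a type familiar from [16]. Here is a short proof. Subtracting an independent copy and rotating each pair of Gaussians gives $\mathbb E\|\Theta\|\le2\mathbb E\|T\|$, where $T=\sum_iZ_i\otimes Z_i'$ with independent copies $Z_i'$. For $\mathbf i\in\{1,\dots,n\}^{2q}$ put

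$$w_{\mathbf i}=\mathbb E\operatorname{tr}\big(Z_{i_1}Z_{i_2}^T\cdots Z_{i_{2q-1}}Z_{i_{2q}}^T\big),\qquad w=\mathbb E\operatorname{tr}(Z_1Z_1^T)^q.$$

Wick's formula gives $0\le w_{\mathbf i}\le w$. As $\sum_iZ_i$ has the law of $\sqrt n\,Z_1$, we also have $\sum w_{\mathbf i}=n^qw$. Hence

$$\mathbb E\operatorname{tr}(TT^T)^q=\sum w_{\mathbf i}^2\le n^qw^2.$$

For $q=K_1$, Gaussian concentration of $\|Z_1\|$ gives $w\le(CK_1)^q$, which proves the bound.

By Markov's inequality, with probability at least $7/8$ the cross term is at most $C\sqrt{nK_1/K_2}\,\|B\|_F^2$ in modulus for all $B$. This is at most $n\|B\|_F^2/4$ when the constant defining $n$ is large, and (6) follows. In both families the factor $\log(2\kappa K)$ in the failure probability is absorbed by the exponential.

*The converse.* In the separable case, the $N$ coefficient images have $NK_2$ columns in $\mathbb R^{K_1}$. If $NK_2\le K_1-2$, some plane is orthogonal to all of them. Every rotation $O$ of this plane gives $\Phi(O\otimes I)X=Y$. In the translation invariant case, the zero frequency components of the columns of $X$ are $N$ vectors in $\mathbb R^m$. If $N\le m-2$, rotate a plane orthogonal to them and leave all other frequencies unchanged. ∎

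## V. DISCUSSION

Under our assumptions, sparse signals with unknown coefficients are worth about as much as Gaussian probes with known ones. To analyse the ℓ₁-criterion for a new family one labels its members and checks the Euclidean inequalities (6). General tools for this exist, notably the bounds for chaos processes in [17].

Several restrictions remain. Our constants are not explicit, so we give no numerical replacement for the image count in [1]. We measure coherence in operator norm, which is more demanding than the column-wise condition used there for local minima. The competing bases must also be well-conditioned. The sample size has optimal order for separable bases, and for translation invariant ones when $m\ge\log K$. We have not shown that the two-sided condition (6) is necessary for every family.

Finally, the theorem locates the global minimum but does not exclude other local minima. We do not know whether a separable basis can be found from a constant number of images in polynomial time. It would also be valuable to have a comparison between blind learning and calibration for overcomplete dictionaries, where the identity (2) is no longer available.
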